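\documentclass[conference]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\mbf}[1]{\ensuremath{\boldsymbol{#1}}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{The Finite Field Multi-Way Relay Channel with Correlated Sources: A Short Proof Without Rate Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Users with correlated discrete memoryless sources exchange all their data through a relay, over finite field adder channels with independent memoryless additive noise. Ong, Timo, Lechner, Johnson, and Kellett showed that the cut-set bound gives the least asymptotic number of channel uses per source symbol, for three users and two classes of sources and channels. A short proof of their theorem is given, using only counting, the union bound, and the weak law of large numbers. Each user maps its source sequence at random into one common linear code, and the relay removes the uplink noise and repeats the sum. The proof does not use the conditions that define the two classes. It therefore applies to any number of users and to every discrete memoryless source of finite entropy, which settles the cases left open.
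\end{abstract}

\section{Introduction}

This paper concerns the finite field multi-way relay channel (MWRC), in which users with correlated sources hear only a relay and each must learn all the sources. Ong et al.~\cite{source} determined the achievable rates for three users in two cases: sources with almost-balanced conditional mutual information (ABCMI), and sources with skewed conditional entropies (SCE) on a symmetrical channel. We prove their theorem from first principles, by one argument that covers both cases and all the others.

On the channel coding side, Ong, Johnson, and Kellett~\cite{fdf} found the capacity region for independent messages, using functional-decode-forward (FDF) with rate splitting. On the source coding side, Wyner, Wolf, and Willems~\cite{www} treated the noiseless three-user problem by Slepian-Wolf coding~\cite{sw}. The proof in~\cite{source} concatenates these two kinds of code. It must then find a rate for each user that both codes can support, and the two classes arise from this step.

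Later work retains separate source and channel codes. It adds a third class of sources~\cite{journal} and treats more users~\cite{beyond,balanced}. The shortest treatment of the ABCMI case known to us is that of Ong and Timo~\cite[Prop.~3]{balanced}. It streamlines the choice of rates, but still rests on a distributed source coding theorem and on the capacity theorem of~\cite{fdf}. The general case is listed as open in~\cite[Sec.~VI]{balanced}, and we know of no later solution.

Here the users are not given individual rates. Each of them hashes its source sequence into the \emph{whole} message space of one linear code. The uplink adds the hashes, and the sum is itself a hash of the entire source tuple. A user only has to test its list of likely tuples against this one value. This removes both auxiliary coding theorems, the rate splitting, the choice of rates, and the case distinction.

The ingredients are known. Random linear codes go back to Elias~\cite{elias}. Recovering a sum by means of a common linear code is due to K\"orner and Marton~\cite{km} and, on noisy channels, to Nazer and Gastpar~\cite{ng}; it also underlies FDF. Our hashes are Cover's random bins~\cite{cover}, and their sum is a tabulation hash~\cite{zobrist,cw}. Decoding the source directly from the downlink and the side information follows Tuncel~\cite{tuncel}, whose method Timo et al.~\cite{orthogonal} applied to relay networks with orthogonal uplinks. Joint source-channel codes are also known to be optimal for finite field multiple-access channels with independent additive noise~\cite{ray} and for noiseless linear relay networks~\cite{mohajer}. Our contribution is to combine these ideas so that the rate allocation problem never arises.

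\section{Main Results}

\subsection{Channel Model}

The users are nodes $1,\dotsc,L$, where $L\geq2$, and the relay is node $0$. The source $W=(W_1,\dotsc,W_L)$ is discrete and has finite entropy. We write $\mbf{W}=(\mbf{W}_1,\dotsc,\mbf{W}_L)$ for $m$ independent copies of it, and user $i$ holds $\mbf{W}_i$. Over a finite field $\F$ of order $q$, node $j$ sends $X_j$ and receives $Y_j$, where
\begin{align*}
Y_0&=X_1+\dotsb+X_L+N_0,\\
Y_i&=X_0+N_i,\qquad 1\leq i\leq L.
\end{align*}
Each noise $N_j$ has an arbitrary fixed distribution $p_j$. The noises are independent across nodes and channel uses, and independent of the sources.

An $(m,n)$-code uses the channel $n$ times. The input of a node at time $t$ is a function of its source sequence, if it has one, and of its outputs before time $t$. Thus feedback is allowed. User $i$ then estimates $\mbf{W}$ from $(\mbf{W}_i,\mbf{Y}_i)$, and $P_{\rm e}$ is the probability that some user is wrong.

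A rate $\kappa>0$ is \emph{achievable} if, for every $\epsilon>0$, there are $(m,n)$-codes with arbitrarily large $m$, with $n\leq(\kappa+\epsilon)m$, and with $P_{\rm e}\leq\epsilon$. Codes with $n/m$ exactly equal to $\kappa$ are treated in Remark~\ref{rem:exact}.

\subsection{Definitions}

Logarithms and entropies are to base $q$ unless bits are specified. Put
\[
h_i=H(W|W_i),\qquad C_j=1-H(N_j).
\]
For $\delta>0$, define the typical sets
\begin{align*}
S_i&=\{\mbf{w}: |{-\log p(\mbf{w}|\mbf{w}_i)}-mh_i|\leq\delta m\},\\
T_j&=\{\mbf{z}\in\F^n: |{-\log p_j(\mbf{z})}-nH(N_j)|\leq\delta m\}.
\end{align*}
The \emph{list} $S_i(\mbf{w}_i)$ consists of the tuples in $S_i$ whose $i$th component is $\mbf{w}_i$. Since probabilities sum to at most one,
\begin{equation}\label{eq:sizes}
|S_i(\mbf{w}_i)|\leq q^{mh_i+\delta m},\qquad
q^{-n}|T_j|\leq q^{-nC_j+\delta m}.
\end{equation}
A realization of the sources and noises is \emph{typical} if $\mbf{W}\in S_i$ and $\mbf{N}_j\in T_j$ for all $i$ and $j$. Let $\tau$ be the probability that it is not typical. By the weak law of large numbers, $\tau\to0$ when $\delta$ is fixed, $m\to\infty$, and $n/m$ tends to a positive constant.

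\subsection{Main Results}

\begin{theorem}\label{thm:main}
For the finite field MWRC above, with any $L\geq2$ and any discrete memoryless source of finite entropy, a rate $\kappa>0$ is achievable if and only if
\begin{equation}\label{eq:main}
h_i\leq\kappa\min\{C_0,C_i\}\qquad\text{for } 1\leq i\leq L.
\end{equation}
\end{theorem}

For $L=3$, with entropies in bits, \eqref{eq:main} reads
\[
H(W_j,W_k|W_i)\leq\kappa\big[\log_2|\F|-\max\{H(N_0),H(N_i)\}\big]
\]
for all distinct $i,j,k$. Restricting to ABCMI sources, or to SCE sources on a symmetrical channel, gives the main result of~\cite{source} (its Theorems~3 and~4). The definitions of these classes are not needed below.

Section~\ref{sec:conditions} bounds $P_{\rm e}$ from below and from above. Section~\ref{sec:match} deduces Theorem~\ref{thm:main}.

\section{Conditions for Achievability}\label{sec:conditions}

\subsection{Necessary Conditions for Achievability}

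The necessity of \eqref{eq:main} is the cut-set bound stated in~\cite{source} and proved with Fano's inequality in~\cite{balanced}. We include a counting proof of the usual strong converse type. It handles feedback through the familiar fact that additive noise can be recovered from the message and the output (cf.~\cite{alajaji}).

\begin{lemma}\label{lem:necessary}
For every $(m,n)$-code, $\delta>0$, user $i$, and $j\in\{0,i\}$,
\[
1-P_{\rm e}\leq\tau+q^{\,nC_j-mh_i+2\delta m}.
\]
\end{lemma}

\begin{IEEEproof}
Condition on $\mbf{W}_i=\mbf{w}_i$ and on all noise sequences other than $\mbf{N}_j$. The pair $(\mbf{W},\mbf{N}_j)$ then takes the value $(\mbf{w},\mbf{z})$ with probability $p(\mbf{w}|\mbf{w}_i)p_j(\mbf{z})$, and it determines every signal in the network. Call a pair \emph{good} if user $i$ decodes correctly.

We claim that good pairs giving the same $\mbf{Y}_j$ are equal. First, $\mbf{Y}_j$ determines $\mbf{Y}_i$: for $j=0$ this holds because $\mbf{X}_0$ is a function of $\mbf{Y}_0$ and $\mbf{N}_i$ is fixed. So the two pairs lead to the same estimate and, being good, have the same $\mbf{w}$. If their noise sequences first differed at time $t$, then all outputs before time $t$ would agree. Hence all inputs at time $t$ would agree, and the two values of $Y_j[t]$ would differ. This proves the claim.

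There are therefore at most $q^n$ good pairs. Each pair in $S_i\times T_j$ has conditional probability at most $q^{-mh_i-nH(N_j)+2\delta m}$. Multiply these two bounds, average over the conditioning, and add $\tau$ for the realizations that are not typical.
\end{IEEEproof}

\subsection{Sufficient Conditions for Achievability}

Let $I=\{i:h_i>0\}$. A user outside $I$ can compute $\mbf{W}$ from its own sequence. It transmits like the other users but need not listen.

\begin{lemma}\label{lem:sufficient}
For all positive integers $m,n,\ell,B$ and all $\delta>0$, there is a $(Bm,(B+1)n)$-code with $P_{\rm e}\leq B\beta$, where
\begin{multline}\label{eq:beta}
\beta=\tau+q^{\,\ell-nC_0+\delta m}\\
+\sum_{i\in I}\Big(q^{\,mh_i-\ell+\delta m}+q^{\,mh_i-nC_i+2\delta m}\Big).
\end{multline}
\end{lemma}

\begin{IEEEproof}
Choose a matrix $G\in\F^{\ell\times n}$ and, for each user $i$ and each sequence $\mbf{w}_i$, a row vector $b_i(\mbf{w}_i)\in\F^\ell$. Make all these choices uniformly and independently, and put
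\[
b(\mbf{w})=b_1(\mbf{w}_1)+\dotsb+b_L(\mbf{w}_L).
\]
We use two facts.
\begin{itemize}
\item[(a)] If $\mbf{v}\neq\mbf{0}$, then $\mbf{v}G$ is uniform on $\F^n$, since some row of $G$ occurs in it with a nonzero coefficient.
\item[(b)] If $\mbf{w}\neq\mbf{w}'$, then $b(\mbf{w})-b(\mbf{w}')$ is uniform on $\F^\ell$ and independent of $G$. Indeed, $\mbf{w}_k\neq\mbf{w}'_k$ for some $k$, and then $b_k(\mbf{w}_k)$ occurs exactly once in the difference.
\end{itemize}

\emph{The code.} One block of $m$ source symbols is sent as follows.
\begin{enumerate}
\item User $i$ transmits $b_i(\mbf{W}_i)G$. The relay thus receives $\mbf{Y}_0=b(\mbf{W})G+\mbf{N}_0$.
\item The relay finds the unique $\mbf{u}\in\F^\ell$ with $\mbf{Y}_0-\mbf{u}G\in T_0$, and transmits $\mbf{u}G$ in the next $n$ channel uses.
\item On receiving $\mbf{Y}_i=\mbf{u}G+\mbf{N}_i$, user $i\in I$ outputs the unique $\mbf{w}'\in S_i(\mbf{W}_i)$ with $\mbf{Y}_i-b(\mbf{w}')G\in T_i$.
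\end{enumerate}
A node that finds no candidate, or several, uses a fixed default.

\emph{The error probability.} Fix a typical realization $(\mbf{w},\mbf{z}_0,\dotsc,\mbf{z}_L)$. Over the choice of the code, consider the following events, where $i\in I$:
\begin{align*}
E_0:\ &\mbf{z}_0+\mbf{v}G\in T_0\ \text{ for some }\mbf{v}\neq\mbf{0};\\
E_i:\ &\mbf{z}_i+\big(b(\mbf{w})-b(\mbf{w}')\big)G\in T_i\\
&\qquad\text{for some }\mbf{w}'\in S_i(\mbf{w}_i)\setminus\{\mbf{w}\}.
\end{align*}
Outside $E_0$, the relay finds $\mbf{u}=b(\mbf{w})$. Outside $E_0\cup E_i$, user $i$ therefore finds $\mbf{w}$. By (a), (b), and the union bound,
\begin{align*}
\Pr(E_0)&\leq q^{\ell}\,q^{-n}|T_0|,\\
\Pr(E_i)&\leq|S_i(\mbf{w}_i)|\,\big(q^{-\ell}+q^{-n}|T_i|\big).
\end{align*}
The two terms in the last bracket correspond to $b(\mbf{w})-b(\mbf{w}')$ being zero and nonzero. No conditioning on the relay's success is involved, so the same $G$ may serve both links. Add these bounds and apply \eqref{eq:sizes}. The error probability for one block, averaged over the code, is at most $\beta$. Fix $G,b_1,\dotsc,b_L$ for which it is at most $\beta$.

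Finally, send $B$ blocks in $B+1$ slots of $n$ channel uses each. Block $r$ occupies the uplink in slot $r$ and the downlink in slot $r+1$. The union bound gives $P_{\rm e}\leq B\beta$.
\end{IEEEproof}

\begin{remark}
Fact (b) is what removes the Slepian-Wolf constraints. When bin indices are delivered separately, the probability that a wrong tuple matches them depends on which of its components are wrong. Each such set of components gives a rate constraint. When the indices are added, this probability is $q^{-\ell}$ for every wrong tuple, and only the size of the list matters.
\end{remark}

\section{Necessary and Sufficient Conditions}\label{sec:match}

\subsection{Arbitrarily Correlated Sources}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Suppose that \eqref{eq:main} fails, so that $h_i>\kappa C_j$ for some $i$ and some $j\in\{0,i\}$. Choose $\epsilon,\delta\in(0,1)$ with $(\kappa+\epsilon)C_j+2\delta<h_i$. A code with $n\leq(\kappa+\epsilon)m$ can be padded with idle channel uses to $n=\lfloor(\kappa+\epsilon)m\rfloor$. Lemma~\ref{lem:necessary} then gives $P_{\rm e}\to1$ as $m\to\infty$, so $\kappa$ is not achievable.

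Now suppose that \eqref{eq:main} holds. If $I$ is empty, nothing needs to be sent. Otherwise $c=\min_{j\in I\cup\{0\}}C_j$ is positive by \eqref{eq:main}. Put $h=\max_ih_i$, fix $\delta$ and $B$, and take
\[
\ell=\lceil(h+2\delta)m\rceil,\qquad n=\lceil(\kappa+4\delta/c)m\rceil.
\]
Then $nC_0\geq(h+4\delta)m$, and $nC_i\geq(h_i+4\delta)m$ for $i\in I$. Every exponent in \eqref{eq:beta} is thus at most $1-\delta m$. As $m\to\infty$, the codes of Lemma~\ref{lem:sufficient} have $P_{\rm e}\to0$, and their rate tends to
\begin{equation}\label{eq:rate}
(1+1/B)(\kappa+4\delta/c).
\end{equation}
Given $\epsilon>0$, this is less than $\kappa+\epsilon$ for small $\delta$ and large $B$. Hence $\kappa$ is achievable.
\end{IEEEproof}

\begin{remark}\label{rem:exact}
In~\cite{source} the rate is written as $\kappa=n/m$, and the later papers~\cite{journal,balanced} state their results for the infimum of such rates. Let $\kappa^*$ be the least nonnegative number satisfying \eqref{eq:main}. Every rational $\kappa'>\kappa^*$ is attained as an exact ratio: make \eqref{eq:rate} smaller than $\kappa'$, choose $m$ with $\kappa'm$ an integer, and pad the code. So the infimum is $\kappa^*$.

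The endpoint itself, here and in~\cite{source}, must be understood as a limit. To see this, take a noiseless binary channel, let $W_2$ and $W_3$ be constant, and let $W_1$ have distribution $(\frac12,\frac14,\frac14)$. These sources are independent, hence in the ABCMI class, and $\kappa^*=3/2$. We have $-\log_2p(\mbf{W}_1)=m+K$, where $K$ is binomial with parameters $m$ and $\frac12$. If $n=3m/2$, user $2$ has at most $2^n$ possible estimates. It is then correct with probability at most
\[
\Pr\big(K\leq m/2+m^{1/4}\big)+2^{-m^{1/4}},
\]
which tends to $1/2$ by the central limit theorem.
\end{remark}

\subsection{An Example Outside the Two Classes}

The closing example of~\cite{source} has, in bits,
\begin{gather*}
H(W_1|W_2,W_3)=H(W_2,W_3|W_1)=5,\\
H(W_1,W_2|W_3)=H(W_1,W_3|W_2)=7,
\end{gather*}
with uplink capacity $7$ and downlink capacities $10$. At $\kappa=1$, the scheme of~\cite{source} needs user rates with $R_1\geq5$ and $R_2+R_3\geq5$. These force $R_1+\max\{R_2,R_3\}\geq7.5$, more than the uplink supports. Condition \eqref{eq:main} nevertheless holds at $\kappa=1$, so this rate is achievable by Theorem~\ref{thm:main}. All three users hash into the same space, of just over $7$ bits per source symbol.

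\end{document}
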